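\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title{An Eckart--Young Theorem for Nonnegative Matrix Factorization\\ in the L1 Norm on Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted L1 nonnegative matrix factorization (wL1-NMF) approximates a matrix $X$ by a product $WH$ of nonnegative factors in the component-wise L1 norm, with a weight $\lambda$ on the zeros of $X$. It is NP-hard already in rank one. In this paper, we determine its global minimizers when $X$ is a sum of $R$ sparse, overlapping, rank-one parts, corrupted by outliers and by false zeros that leave only a fraction $a$ of the entries. Let $\theta=\lambda/(1+\lambda)$. Our first contribution is an analogue of the Eckart--Young theorem: if $a/3<\theta<a$, then for every $r\le R$ the optimal factorizations of rank $r$ consist exactly of the $r$ leading parts. Neither anchor words nor the value of $R$ are needed. Our second contribution is to show that, for parts of comparable masses, this holds under an overlap condition that is optimal up to a constant. For random supports in an $n\times n$ matrix, it holds as soon as $X$ is sparse and $R<n$, up to logarithmic factors. Our third contribution is the phase diagram in $\lambda$: for parts of equal masses and $r\ll R$, each optimal rank-one term merges $q$ parts, where $q$ is the integer nearest to $a/(2\theta)$. Both ends of the window above are therefore sharp. Finally, we show that suitably initialized coordinate descent finds a global minimizer in polynomial time under the overlap condition.
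\end{abstract}

\section{Introduction}
Let $X\in\mathbb{R}_+^{m\times n}$, let $r$ be a positive integer and let $\lambda\in(0,1]$. Weighted L1-NMF (wL1-NMF), introduced by Seraghiti, Dubrulle, Vandaele and Gillis~\cite{SDVG}, is the problem
\begin{equation}\label{eq:prob}
\min_{W\in\mathbb{R}_+^{m\times r},\,H\in\mathbb{R}_+^{r\times n}}\ \ell(WH),
\qquad
\ell(Y)=\sum_{X_{ij}>0}|X_{ij}-Y_{ij}|+\lambda\sum_{X_{ij}=0}Y_{ij}.
\end{equation}
The case $\lambda=1$ is L1-NMF. Smaller weights are meant for data with \emph{false zeros}, that is, positive values recorded as zero. We call the matrices $W(:,l)H(l,:)$ the \emph{terms} of the factorization, and we write throughout
\[
\theta=\frac{\lambda}{1+\lambda}\in(0,\tfrac12].
\]

The original purpose of NMF is to decompose data into parts~\cite{LS}. The experiments in~\cite{SDVG} suggest that wL1-NMF does so on sparse data. Its factors are much sparser than those of least-squares NMF (FroNMF), although they degenerate when $\lambda$ is too large and mix unrelated topics when $\lambda$ is too small. The explanation given in~\cite{SDVG} concerns one scalar update, with the other factor drawn independently of the data. It leaves open what the optimal factors are, how $\lambda$ should be chosen, and whether coordinate descent can find them. We answer these three questions for data that is made of sparse parts.

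The simplest case of our answer is the following. Let $X=\sum_{k=1}^R\sigma_ku_kv_k^\top$, where the $u_k$ and $v_k$ are probability vectors and $\sigma_1\ge\dots\ge\sigma_R>0$. If the supports of any two parts overlap little enough, then
\begin{equation}\label{eq:EY}
\min_{W\in\mathbb{R}_+^{m\times r},\,H\in\mathbb{R}_+^{r\times n}}\|X-WH\|_1=\sigma_{r+1}+\dots+\sigma_R,
\end{equation}
and the only minimizers are the truncations of the sum. This holds even if every row and every column is shared by many parts. Nothing similar is true for FroNMF: by the Perron--Frobenius theorem, its rank-one solution has no zero entry when the bipartite graph of $X$ is connected.

\paragraph{Outline and Contributions}
Section~\ref{sec:prev} reviews related work. Section~\ref{sec:model} states the model and the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:sep} verifies its hypotheses. Section~\ref{sec:lambda} studies the role of $\lambda$, and Section~\ref{sec:alg} gives the algorithm. Our four contributions are as follows.
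\begin{enumerate}
\item If a fraction $a$ of the entries is retained and $a/3<\theta<a$, the global minimizers of~\eqref{eq:prob} consist exactly of the $r$ leading parts, despite false zeros and outliers (Theorem~\ref{thm:main}).
\item The theorem applies to arbitrary supports when each index belongs to at most $D$ parts and pairwise overlaps are a small multiple of $1/D^2$, which is the optimal order (Corollary~\ref{cor:det}). It applies to random supports up to nearly linear rank and nearly constant density (Corollary~\ref{cor:rand}).
\item The window for $\theta$ is sharp. There is a phase transition at each of $a,a/3,a/5,\dots$, where the number of parts merged in each term goes up by one (Theorem~\ref{thm:stairs}).
\item The sparse coordinate descent (sCD) updates of~\cite{SDVG}, started from polynomially many explicit points, produce a global minimizer (Theorem~\ref{thm:alg}).
\end{enumerate}

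\section{L1-NMF and the recovery of parts: previous works}\label{sec:prev}

Low-rank approximation in the L1 norm is NP-hard in rank one, without~\cite{GV} or with~\cite{SDVG} nonnegativity. Approximation algorithms exist for the unconstrained problem~\cite{SWZ,Ban}. They control the value of the objective and do not identify the factors.

The identifiability of NMF is usually derived from separability, which requires a private row (an anchor word) for each part~\cite{DS,AGKM}, or from the sufficiently scattered condition~\cite{HSS}. These results factorize the whole signal, with $r=R$. Guarantees for robust PCA and robust completion~\cite{CLMW,Li} also target the whole low-rank matrix, and assume that the missing positions are known. For the factorized L1 loss, Fattahi and Sojoudi~\cite{FS} rule out spurious local minima for a positive signal of rank one. Gong, Lai and Ma~\cite{GLM} prove that the true factors are sharp local minima when the factorization rank equals the true rank. Our result concerns global minimizers, and allows the $R-r$ parts that are left out to carry almost all the mass of $X$.

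Closest in spirit are the methods that extract one part at a time: rank-one downdating~\cite{BGV}, underapproximation~\cite{GG}, and convex relaxations that recover a planted biclique or rank-one submatrix~\cite{AV,DV}. They use objectives designed for this task. We show that the L1 error itself selects parts, and that sequential extraction solves the rank-$r$ problem exactly. Our algorithm borrows the idea of isolating a part by comparing a few columns from sparse factorization and dictionary learning~\cite{NP,AGM}. The role we find for $\theta$ is analogous to that of the resolution parameter in graph clustering~\cite{TVN,VGW}.

\section{An Eckart--Young theorem for wL1-NMF}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and call $\|Y\|_1=\sum_{ij}|Y_{ij}|$ the \emph{mass} of $Y$. Minima, square roots, the product $\circ$, the subtraction of a scalar, and $x_\pm=\max(\pm x,0)$ are taken entrywise. For a vector $u$ and an index set $S$, the \emph{$u$-weight} of $S$ is $u(S)=\sum_{i\in S}u(i)$. Rank-one matrices are allowed to be zero. The letters $c$ and $C$, without subscripts, denote positive absolute constants.

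The \emph{parts} are the matrices $Z_k=\sigma_ku_kv_k^\top$ for $k=1,\dots,R$, where $u_k$ and $v_k$ are probability vectors with supports $S_k$ and $T_k$. We scale the data so that $0<\sigma_k\le1$, and we let $B_k=S_k\times T_k$. The observed matrix is
\begin{equation}\label{eq:model}
X=\Omega\circ(M+N),\qquad M=\sum_{k=1}^RZ_k,
\end{equation}
where $\Omega$ is an unknown binary mask and $N\ge0$ contains the outliers. Salt and pepper noise is of this form.

\begin{definition}\label{def:sep}
The parts are \emph{$\eps$-separated} if the following hold.
\begin{itemize}
\item[(i)] For every $k$, the set $\bigcup_{l\ne k}B_l$ has $v_k$-weight at most $\eps$ in each row, and $u_k$-weight at most $\eps$ in each column.
\item[(ii)] For every rank-one $Y\ge0$, there are pairwise disjoint sets $S_k'\subseteq S_k$ and pairwise disjoint sets $T_k'\subseteq T_k$, possibly empty, such that
\[
\sum_k\ \sum_{(i,j)\notin S_k'\times T_k'}\min(Y,Z_k)_{ij}\le\eps(\|Y\|_1+1).
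\]
\end{itemize}
\end{definition}

In words, the parts look disjoint to any single rank-one matrix. We make three assumptions, with parameters $\eps>0$ and $a\in(0,1]$.
\begin{itemize}
\item[(A1)] The parts are $\eps$-separated.
\item[(A2)] For every $k$, we have $|(\Omega v_k)_i-a|\le\eps$ for $i\in S_k$, $|(\Omega^\top u_k)_j-a|\le\eps$ for $j\in T_k$, and $\|(\Omega-a)\circ\sqrt{u_kv_k^\top}\|\le\eps$.
\item[(A3)] We have $\|\sqrt N\|\le\eps$. For every $k$, the support of $N$ has $v_k$-weight at most $\eps$ in each row, and $u_k$-weight at most $\eps$ in each column.
\end{itemize}
Assumption (A2) says that a fraction $a$ of each part is retained, evenly. It is trivial, with $a=1$, when $\Omega$ is the all-ones matrix. Assumption (A3) is trivial when $N=0$.

The \emph{score} of part $k$ is
\[
\gamma_k=(a_k-\theta)\sigma_k,\qquad\text{where } a_k=u_k^\top\Omega v_k\in[a-\eps,a+\eps].
\]
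We number the parts so that $\gamma_1\ge\dots\ge\gamma_R$.

\begin{theorem}\label{thm:main}
Let $a/3<\theta<a$, let $r\le R$, and let $\xi=\min\{a-\theta,\ 3\theta-a,\ \gamma_r\}$. Assume (A1)--(A3) with $0<\eps\le\xi^3/2500$. Then $(W,H)$ is a global minimizer of~\eqref{eq:prob} if and only if its terms are $r$ distinct parts with the largest scores. The optimal value is
\[
\ell^*=\|X\|_1-(1+\lambda)(\gamma_1+\dots+\gamma_r),
\]
and every feasible $(W,H)$ satisfies
\begin{equation}\label{eq:sharp}
\ell(WH)\ge\ell^*+\frac{\xi}{8}\sum_{l=1}^r\min_k\|W(:,l)H(l,:)-Z_k\|_1 .
\end{equation}
\end{theorem}

Inequality~\eqref{eq:sharp} gives stability under dense noise. If $X'\ge0$ has the same zeros as $X$, the two objectives differ by at most $\|X'-X\|_1$. The terms of any minimizer for $X'$ are then at total distance at most $16\|X'-X\|_1/\xi$ from the set of parts.

Let us give two concrete settings. We say that the parts have \emph{multiplicity $D$} if each row belongs to at most $D$ of the sets $S_k$ and each column to at most $D$ of the sets $T_k$. They have \emph{overlap $\kappa$} if $u_k(S_l)\le\kappa$ and $v_k(T_l)\le\kappa$ for all $k\ne l$.

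\begin{corollary}\label{cor:det}
In Theorem~\ref{thm:main}, (A1) may be replaced by $\kappa D^2\le(\eps/3)^3$. In particular, if $X=M$ and $\kappa D^2\le c\,(\sigma_r/\sigma_1)^9$, then~\eqref{eq:EY} holds and its only minimizers are the truncations.
\end{corollary}

For example, index the rows and the columns by the edges of the complete bipartite graph $K_{s,s}$. For each of its $R=2s$ vertices, let $u_k=v_k$ be uniform on the incident edges, and let $\sigma_k=1$. Here $D=2$ and $\kappa=1/s$. There is no anchor, and $\rank(M)=R-1$. Yet, for large $s$, the exact NMF of size $R$ is unique up to scaling and permutation, and every optimal L1-NMF of smaller size is a portion of it.

We say that the parts have \emph{random supports of size $s$} if $m=n$, each index belongs to each $S_k$ and each $T_k$ independently with probability $s/n$, and $u_k,v_k$ are arbitrary probability vectors with these supports and with entries at most $K/s$. Here $K\ge2$ is a parameter. We write $x\ll y$ for $x/y\to0$.

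\begin{corollary}\label{cor:rand}
Fix $K$, $a$ and $\theta$ with $a/3<\theta<a$, and let $n\to\infty$. Let the parts have random supports of size $s$ and masses $\sigma_k\in[1/K,1]$, with
\[
\log^3n\ll s\ll\frac{n}{\log^2n},\qquad
R\ll\min\Big\{\frac{n}{\log^2n},\ \frac{n^2}{s^2\log n}\Big\}.
\]
Let $\Omega$ have i.i.d.\ Bernoulli$(a)$ entries, independent of the parts. Let $N$ be any nonnegative matrix with $o(s)$ nonzeros per row and per column, each of size $O(1/s^2)$. With probability tending to one, the conclusions of Theorem~\ref{thm:main} hold for all $r\le R$.
\end{corollary}

The density of $M$ is about $Rs^2/n^2$, so the second bound on $R$ asks only that $M$ be sparse. Both bounds on $R$ are necessary up to the logarithms, already for $X=M$ and $\lambda=1$. If $R>n$, the trivial factorization of size $n$ beats every truncation. If the parts are uniform with unit mass and $60\%$ of the entries are nonzero, a constant matrix reduces the error by an amount of order $n^2/s^2$, whereas a part reduces it by one.

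\section{Proof of the main theorem}\label{sec:proof}

For $Y\ge0$, define
\[
\Gamma(Y)=\|\min(X,Y)\|_1-\theta\|Y\|_1 .
\]
Checking each entry gives the identity
\begin{equation}\label{eq:id}
\ell(Y)=\|X\|_1-(1+\lambda)\Gamma(Y)+(1-\lambda)\sum_{X_{ij}>0}(Y_{ij}-X_{ij})_+ .
\end{equation}
If $Y$ is a sum of distinct parts, the last sum vanishes and $\Gamma(Y)$ is the sum of their scores. It therefore suffices to bound $\Gamma$ from above.

The constant $1/3$ can be seen on two disjoint parts of unit mass. A term that fits one of them has $\Gamma\approx a-\theta$. A term that fits both must also fill the two off-diagonal blocks, and has at best $\Gamma\approx2a-4\theta$. The first is better when $\theta>a/3$. We first extend this computation to all rank-one matrices. We then put prices on the entries of $X$, which decouples the $r$ terms without any loss.

\subsection{What a single term can fit}
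This subsection uses only (A1)--(A3). An entry is \emph{dirty} for part $k$ if $(M+N)_{ij}>(Z_k)_{ij}$. It is \emph{clean} for part $k$ if it lies in $B_k$, is not dirty, and has $\Omega_{ij}=1$. Denote these two sets by $\cD_k$ and $\cC_k$. Then $X=Z_k$ on $\cC_k$, $X=0$ outside $\cC_k\cup\cD_k$, and $\cC_k\cap B_l=\emptyset$ for $l\neq k$. By (A1) and (A3),
\begin{equation}\label{eq:dirty}
\text{$\cD_k$ has $v_k$-weight at most $2\eps$ in each row, and $u_k$-weight at most $2\eps$ in each column.}
\end{equation}
Hence the mass $e_k$ of $X$ on $\cC_k$ satisfies
\begin{equation}\label{eq:ek}
(a_k-2\eps)\sigma_k\le e_k\le a_k\sigma_k .
\end{equation}

\begin{lemma}\label{lem:mix}
For any real matrix $A$ and any rank-one $Y,Z\ge0$,
\[
|\langle A,\min(Y,Z)\rangle|\le\|A\circ\sqrt Z\|\;\|Y\|_1^{1/2}.
\]
\end{lemma}
\begin{proof}
The entries where both $Y$ and $Z$ are positive form a rectangle, on which we can write $\log(Y_{ij}/Z_{ij})=\alpha_i+\beta_j$. Let $\tau$ be a Cauchy variable of scale $1/2$, whose characteristic function is $e^{-|x|/2}$. On this rectangle,
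\[
\min(Y,Z)_{ij}=\sqrt{Z_{ij}Y_{ij}}\;e^{-|\alpha_i+\beta_j|/2}
=\sqrt{Z_{ij}}\;\E\big[\sqrt{Y_{ij}}\,e^{\mathrm{i}\tau\alpha_i}e^{\mathrm{i}\tau\beta_j}\big].
\]
For each $\tau$, the matrix in brackets has rank one and Frobenius norm at most $\|Y\|_1^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $Y\ge0$ have rank one and mass $\mu$. Let $Y^{(k)}$ be its restriction to the rectangle $S_k'\times T_k'$ of Definition~\ref{def:sep}, and let
\[
x_k=\|Y^{(k)}\|_1^{1/2},\qquad c_k=\|\min(Y^{(k)},Z_k)\|_1\le\min(x_k^2,\sigma_k).
\]
Then $\sum_kx_k\le\sqrt\mu$, $\ |\langle\Omega,\min(Y^{(k)},Z_k)\rangle-ac_k|\le\eps x_k$, and
\begin{equation}\label{eq:loc}
\Gamma(Y)\le a\sum_kc_k-\theta\mu+2\eps(\mu+1).
\end{equation}
\end{lemma}
\begin{proof}
Write $Y=\mu wh^\top$ with probability vectors $w$ and $h$, so that $x_k^2=\mu\,w(S_k')h(T_k')$. The first claim follows from disjointness and the Cauchy--Schwarz inequality. The second is Lemma~\ref{lem:mix} with (A2). For the third, we use
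\[
\min(X,Y)\le\sum_k\Omega\circ\min(Y,Z_k)+\min(Y,N).
\]
By Definition~\ref{def:sep}(ii) and the first two claims, the sum over $k$ has mass at most $\eps(\mu+1)+a\sum_kc_k+\eps\sqrt\mu$. The last matrix has mass at most $\langle\sqrt N,\sqrt Y\rangle\le\eps\sqrt\mu$. Finally, $2\sqrt\mu\le\mu+1$.
\end{proof}

\subsection{Pricing the entries}
We now assume the hypotheses of Theorem~\ref{thm:main}. Since $(a-\theta)+(3\theta-a)=2\theta$, we have $\xi\le\theta$. Thus $0<\gamma_k\le e_k\le\sigma_k$ for every $k$, by~\eqref{eq:ek}. Let $t=\gamma_r$, and define the prices
\[
\pi_k=\frac{(\gamma_k-t)_+}{e_k}\in[0,1].
\]
Let $p_{ij}=1-\pi_k$ if $(i,j)\in\cC_k$, and $p_{ij}=1$ if $(i,j)$ is clean for no part. Define
\[
\Phi(Y)=\sum_{ij}p_{ij}\min(X,Y)_{ij}-\theta\|Y\|_1 .
\]
Then $\Phi(Z_k)=\gamma_k-\pi_ke_k=\min(\gamma_k,t)$, so the $r$ leading parts all have the value $t$. The key step is that no other rank-one matrix does better.

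\begin{proposition}\label{prop:key}
Every rank-one $Y\ge0$ satisfies $\Phi(Y)\le t-\frac{\xi}{8}\min_k\|Y-Z_k\|_1$.
\end{proposition}
\begin{proof}
We use the notation of Lemma~\ref{lem:loc}. Let $k$ maximize $x_k$, and let $d=\|Y-Z_k\|_1$. We show that $t-\Phi(Y)\ge\xi d/8$. Set $\psi=a(1-\pi_k)-\theta$. We have
\[
\psi\sigma_k-\min(\gamma_k,t)=(a-a_k)\sigma_k+\pi_k(e_k-a\sigma_k),
\]
so~\eqref{eq:ek} gives
\begin{equation}\label{eq:psi}
|\psi-\min(\gamma_k,t)/\sigma_k|\le4\eps .
\end{equation}

\noindent\textbf{Far from the part.}
By~\eqref{eq:dirty} and Lemma~\ref{lem:loc}, the mass of $\min(X,Y)$ on $\cC_k$ is at least $ac_k-\eps x_k-2\eps$. Together with~\eqref{eq:loc}, this gives
\[
\Phi(Y)\le a\sum_lc_l-a\pi_kc_k-\theta\mu+3\eps\mu+5\eps .
\]
Since $x_k$ is the largest of the $x_l$,
\[
\mu\ge\Big(\sum_lx_l\Big)^2\ge x_k^2+\sum_{l\ne k}(x_l^2+2x_kx_l)\ge c_k+3\sum_{l\ne k}c_l .
\]
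Using $c_k\le1$, then~\eqref{eq:psi} and $\theta-a/3-3\eps\ge\xi/4$, we obtain
\begin{align}
\Phi(Y)&\le\psi c_k-(\theta-a/3-3\eps)(\mu-c_k)+8\eps\notag\\
&\le\min(\gamma_k,t)\frac{c_k}{\sigma_k}-\frac\xi4(\mu-c_k)+12\eps.\label{eq:far}
\end{align}
Now $d\le(\mu-c_k)+(\sigma_k-c_k)$ and $t(1-c_k/\sigma_k)\ge\xi(\sigma_k-c_k)$. Hence $t-\Phi(Y)\ge\xi d/4-12\eps$, which settles the case $d\ge96\eps/\xi$.

Suppose that $d<96\eps/\xi$. If $\gamma_k<t/2$, then~\eqref{eq:far} gives $t-\Phi(Y)\ge t/2-12\eps\ge12\eps\ge\xi d/8$.

\medskip
\noindent\textbf{Close to the part.}
In the remaining case, $\sigma_k\ge\gamma_k\ge\xi/2$. Thus $\rho:=d/\sigma_k\le192\eps/\xi^2<1$, and $\psi\ge\xi/2-4\eps$ by~\eqref{eq:psi}. Let $\Delta=Y-Z_k$. Where $\Delta_{ij}>0$, the matrices $\min(X,Y)$ and $\min(X,Z_k)$ differ only on $\cD_k$, and by at most $\Delta_{ij}$. Where $\Delta_{ij}<0$, the entry lies in $B_k$, their difference is $\Omega_{ij}\Delta_{ij}$, and $p_{ij}\ge1-\pi_k$. Therefore
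\begin{equation}\label{eq:near}
\Phi(Z_k)-\Phi(Y)\ge\theta\|\Delta_+\|_1+\psi\|\Delta_-\|_1-\sum_{\cD_k}|\Delta_{ij}|-|\langle\Omega-a,\Delta_-\rangle| .
\end{equation}

Write $u=u_k$, $v=v_k$ and $Y=\sigma_k(u+\alpha)(v+\beta)^\top$, where $v+\beta$ is a probability vector. Comparing row sums gives $\|\alpha\|_1\le\rho$, and comparing column sums gives $\|\beta\|_1\le2\rho$. Hence
\[
\Delta/\sigma_k=\alpha v^\top+u\beta^\top+\alpha\beta^\top,\qquad\|\alpha\beta^\top\|_1\le2\rho^2 .
\]
By~\eqref{eq:dirty}, $\sum_{\cD_k}|\Delta_{ij}|\le(6\eps+2\rho)d$.

For the last term of~\eqref{eq:near}, recall that $\Delta_-$ is supported on $B_k$. There, let $f_i=\alpha_i/u(i)$ and $g_j=\beta_j/v(j)$. The negative part of $\alpha v^\top+u\beta^\top$ has entries $u(i)v(j)(f_i+g_j)_-$, and
\[
(f_i+g_j)_-=(f_i)_-+(g_j)_--\int_0^\infty\big(1_{f_i>z}1_{g_j<-z}+1_{f_i<-z}1_{g_j>z}\big)\,dz .
\]
We sum this identity against $(\Omega_{ij}-a)u(i)v(j)$. By the row and column conditions in (A2), the first two terms contribute at most $\eps(\|\alpha\|_1+\|\beta\|_1)$ in absolute value. By the spectral condition, any rectangle $I\times J$ satisfies
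\[
\Big|\sum_{I\times J}(\Omega_{ij}-a)u(i)v(j)\Big|\le\eps\sqrt{u(I)v(J)}\le\frac\eps2\big(u(I)+v(J)\big),
\]
so the integral contributes at most $\frac\eps2(\|\alpha\|_1+\|\beta\|_1)$. Thus $|\langle\Omega-a,\Delta_-\rangle|\le(5\eps+2\rho)d$. Substituting into~\eqref{eq:near},
\[
t-\Phi(Y)\ge\Phi(Z_k)-\Phi(Y)\ge\Big(\frac\xi2-15\eps-\frac{768\eps}{\xi^2}\Big)d\ge\frac{\xi d}{8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y_1,\dots,Y_r$ be the terms of a feasible $(W,H)$. The matrix $\min(X,WH)$ is at most $X$, and also at most $\sum_l\min(X,Y_l)$. Averaging these two bounds with weights $1-p_{ij}$ and $p_{ij}$ gives
\[
\Gamma(WH)\le\sum_k\pi_ke_k+\sum_{l=1}^r\Phi(Y_l).
\]
Since $\sum_k\pi_ke_k+rt=\sum_k(\gamma_k-t)_++rt=\gamma_1+\dots+\gamma_r$, Proposition~\ref{prop:key} yields
\begin{equation}\label{eq:top}
\Gamma(WH)\le\gamma_1+\dots+\gamma_r-\frac\xi8\sum_{l=1}^r\min_k\|Y_l-Z_k\|_1 .
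\end{equation}
With~\eqref{eq:id}, this proves~\eqref{eq:sharp}. The value $\ell^*$ is attained by any $r$ distinct parts with the largest scores.

Conversely, at a global minimizer every term is a part, and $\Gamma(WH)=\gamma_1+\dots+\gamma_r$. Suppose that some $Z_k$ occurs twice. Deleting one copy changes $\min(X,WH)$ only on $\cD_k$, so it increases $\Gamma$ by at least $(\theta-2\eps)\sigma_k>0$. This contradicts~\eqref{eq:top}. The parts are therefore distinct, and their scores sum to $\gamma_1+\dots+\gamma_r$.
\end{proof}

\section{Sparse parts are separated}\label{sec:sep}

The parts cannot be made disjoint all at once, because every row may be shared. However, a given rank-one matrix interacts significantly with few of them, and those can be made disjoint at a small cost.

\begin{lemma}\label{lem:disj}
Let the parts have overlap $\kappa$, and let $\cK$ be a set of parts with $\eta:=|\cK|\kappa\le1$. For $k\in\cK$, let $S_k'=S_k\setminus\bigcup_{l\in\cK\setminus\{k\}}S_l$, and define $T_k'$ likewise. For every rank-one $Y\ge0$ of mass $\mu$,
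\[
\sum_{k\in\cK}\ \sum_{(i,j)\notin S_k'\times T_k'}\min(Y,Z_k)_{ij}\le4\sqrt{\eta\mu}.
\]
\end{lemma}
\begin{proof}
Write $Y=\mu wh^\top$ with probability vectors $w$ and $h$. For $k\ne l$, we have $\langle\sqrt{v_k},\sqrt{v_l}\rangle\le\sqrt{v_k(T_l)v_l(T_k)}\le\kappa$. The Gram matrix of $(\sqrt{v_k})_{k\in\cK}$ therefore has norm at most $1+\eta\le2$. Let $\hat u_k$ be the restriction of $u_k$ to $S_k\setminus S_k'$, whose mass is at most $\eta$. In the same way, the Gram matrix of $(\sqrt{\hat u_k})_{k\in\cK}$ has norm at most $2\eta$. Since $\min(Y,Z_k)\le\sqrt{Y\circ Z_k}$, the entries with $i\notin S_k'$ contribute at most
\[
\sqrt\mu\sum_{k\in\cK}\langle\sqrt w,\sqrt{\hat u_k}\rangle\langle\sqrt h,\sqrt{v_k}\rangle\le\sqrt\mu\,\sqrt{2\eta}\,\sqrt2 .
\]
The entries with $j\notin T_k'$ are treated symmetrically.
\end{proof}

\subsection{Arbitrary supports}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
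Let $\zeta=\eps/3$, so that $\kappa D^2\le\zeta^3$. Condition (i) of Definition~\ref{def:sep} holds because $\kappa D\le\eps$. For (ii), let $Y=\mu wh^\top$ as above, and let $\cK=\{k: w(S_k)>\zeta/D\}$. Since $\sum_kw(S_k)\le D$, we have $|\cK|\kappa\le\zeta^2$. For $k\notin\cK$ we take $S_k'=T_k'=\emptyset$. These parts contribute at most
\[
\mu\sum_{k\notin\cK}w(S_k)h(T_k)\le\frac{\mu\zeta}{D}\sum_kh(T_k)\le\zeta\mu .
\]
By Lemma~\ref{lem:disj}, the total is at most $\zeta\mu+4\zeta\sqrt\mu\le3\zeta(\mu+1)$.

For the last statement, scale so that $\sigma_1=1$. Then $a=1$, $\theta=1/2$, $\gamma_k=\sigma_k/2$ and $\xi=\sigma_r/2$, and we apply Theorem~\ref{thm:main} with $\eps=\xi^3/2500$.
\end{proof}

The order $1/D^2$ cannot be improved. Take a projective plane with $D\ge3$ points per line. It has $P=D^2-D+1$ points; set $\kappa=2/P\le3/D^2$. For each line, define a part of unit mass whose vector $u_k=v_k$ has weight $\kappa$ on each point of the line and its remaining weight on a private index. These parts have multiplicity $D$ and overlap $\kappa$. Any two points lie on a line, so $M\ge\kappa^2$ on the $P\times P$ submatrix indexed by the points. The constant $\kappa^2$ on this submatrix reduces the L1 error by $\kappa^2P^2=4$, whereas a part reduces it by one.

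\subsection{Random supports}
Random supports do not contain such configurations, which allows $\kappa$ to be almost as large as $1/D$. We use two standard tail bounds. A binomial variable with mean $\nu$ exceeds $6\nu+x$ with probability at most $2^{-x}$. If an $m\times n$ matrix $A$ has independent centered entries bounded by $b$, and their variances sum to at most $\nu$ in every row and column, then~\cite[Theorem 1.6]{Tropp}
\begin{equation}\label{eq:bern}
\mathbb{P}(\|A\|\ge x)\le(m+n)\exp\Big(-\frac{x^2}{2\nu+2bx/3}\Big).
\end{equation}

\begin{proposition}\label{prop:rand}
Let the parts have random supports of size $s$. Let $n\ge3$ and $L=\log n$, and assume that
\[
\omega:=L\Big(\frac{Rs}{n}+L\Big)\Big(\frac sn+\frac Ls\Big)\le\frac{c}{K^3}.
\]
With probability at least $1-1/n$, the parts are $CK\omega^{1/3}$-separated.
\end{proposition}
\begin{proof}
The assumption implies $R\le n$, $s\ge L^3$ and $Rs^2/n^2\le\omega$. Let $\mathbf S,\mathbf T\in\{0,1\}^{n\times R}$ be the incidence matrices of the supports. By the two tail bounds and a union bound, the following hold with probability at least $1-1/n$, for $\mathbf S$ and likewise for $\mathbf T$.
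\begin{itemize}
\item[(a)] Each row lies in at most $D:=C(Rs/n+L)$ supports, and $|S_k\cap S_l|\le C(s^2/n+L)$ for $k\ne l$.
\item[(b)] For every $q$ and every set of at most $q$ rows, at most $C(q^2\omega+qL)$ supports contain two or more of these rows.
\item[(c)] $\|\mathbf S-s/n\|\le C\sqrt{sL}$.
\end{itemize}
For (b), note that there are at most $n^q$ sets of $q$ rows, and that the count is binomial with mean at most $Rq^2s^2/n^2$. By (a), the parts have an overlap $\kappa$ with $\kappa D\le CK\omega/L$. This gives condition (i) of Definition~\ref{def:sep}.

For (ii), let $Y=\mu wh^\top$ as above, $\zeta=\omega^{1/3}$ and $q=\lceil L/\zeta\rceil$. Let $\cK$ contain the parts with $w(S_k)>1/q$ or $h(T_k)>1/q$. Then $|\cK|\kappa\le2Dq\kappa\le CK\zeta^2\le1$, so these parts contribute at most $C\zeta\sqrt{K\mu}$ by Lemma~\ref{lem:disj}. It remains to bound $\sum_{k\notin\cK}\|\min(Y,Z_k)\|_1$. Let $I=\{i:w(i)>\zeta/D\}$ and $J=\{j:h(j)>\zeta/D\}$.

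\medskip
\noindent\textbf{Entries with $i\notin I$ and $j\notin J$.}
Let $b_k$ be the sum of $w(i)w(i')$ over ordered pairs of distinct rows of $S_k$. As in Maurey's empirical method, draw $q$ rows independently from $w$. For $k\notin\cK$, the probability that exactly two draws fall in $S_k$, on distinct rows, is
\[
\binom q2b_k\big(1-w(S_k)\big)^{q-2}\ge\binom q2\frac{b_k}{3}.
\]
By (b), it follows that $\sum_{k\notin\cK}b_k\le C(\omega+L/q)\le C\zeta$. Hence
\[
\sum_{k\notin\cK}w(S_k\setminus I)^2\le D\sum_{i\notin I}w(i)^2+\sum_{k\notin\cK}b_k\le C\zeta,
\]
and the same holds for $h$. These entries contribute at most $\mu\sum_{k\notin\cK}w(S_k\setminus I)h(T_k\setminus J)\le C\zeta\mu$.

\medskip
\noindent\textbf{Entries with $i\in I$.}
Let $\mathbf S_I$ and $Y_I$ be the submatrices with rows in $I$. Since $Z_k\le K^2/s^2$, these entries contribute at most $\langle\mathbf S_I\mathbf T^\top,\min(Y_I,K^2/s^2)\rangle$. We have $|I|\le D/\zeta$, and two rows share at most $CL$ supports by (b). Hence $\|\mathbf S_I\|^2=\|\mathbf S_I\mathbf S_I^\top\|\le CDL/\zeta$. Split $\mathbf T$ into the constant matrix $s/n$ and the remainder, and apply Lemma~\ref{lem:mix} and (c) to the latter. The contribution is at most
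\[
\frac{sD}{n}\mu+\frac Ks\,\|\mathbf S_I\|\,\|\mathbf T-s/n\|\sqrt\mu
\le C\omega\mu+CK\sqrt{\frac{DL^2}{s\zeta}}\sqrt\mu\le CK\zeta(\mu+1),
\]
because $sD/n\le C\omega$ and $DL^2/s\le C\omega$. The entries with $j\in J$ are treated symmetrically.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rand}]
The assumptions on $s$ and $R$ say that $\omega\to0$, so (A1) holds with $\eps=o(1)$. Hoeffding's inequality and~\eqref{eq:bern} with $b=\nu=K/s$ give (A2) with $\eps=O(\sqrt{\log n/s})$. Both events have probability tending to one. The row and column sums of $\sqrt N$ are $o(1)$, and $o(s)$ indices have weight $o(1)$, which gives (A3). Finally, $\gamma_R\ge(a-\theta-\eps)/K$, so $\xi$ is bounded away from zero for all $r$.
\end{proof}

\section{The role of the parameter $\lambda$}\label{sec:lambda}

We start with an elementary bound that needs no model. It shows that sparse data always has sparse factors, with no independence assumption between them.

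\begin{proposition}\label{prop:sparse}
Let $X\ge0$ have at most $d$ nonzeros per column. If $wh^\top$ is a nonzero term of a coordinate-wise minimizer of~\eqref{eq:prob}, then $\nnz(w)\le d/\theta$. The symmetric statement holds for $h$.
\end{proposition}
\begin{proof}
Scale the term so that $\|h\|_1=1$, and let $J_i=\{j:X_{ij}>0\}$. Decreasing a positive entry $w(i)$ by $z>0$ increases the objective by at most $z(1+\lambda)(h(J_i)-\theta)$. Hence $h(J_i)\ge\theta$ whenever $w(i)>0$. Moreover, $\sum_ih(J_i)\le d$.
\end{proof}

The factor $1/\theta$ has the right order, and it comes from the merging of parts.

\begin{theorem}\label{thm:stairs}
Fix $a$ and $\theta$ such that $a/\theta$ is not an odd integer, and let $q\ge0$ be the integer nearest to $a/(2\theta)$. For every $\zeta>0$, there is $\eps>0$ with the following property. If (A1)--(A3) hold, all $\sigma_k=1$ and $r\le\eps R$, then every term $Y$ of every global minimizer satisfies
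\[
\Big\|Y-\Big(\sum_{k\in Q}u_k\Big)\Big(\sum_{k\in Q}v_k\Big)^{\!\top}\Big\|_1\le\zeta
\]
for some set $Q$ of exactly $q$ parts.
\end{theorem}
\begin{proof}
All asymptotics are as $\eps\to0$, with $a$ and $\theta$ fixed. Let $G=(\|X\|_1-\ell)/(1+\lambda)$. By~\eqref{eq:id}, $G\le\Gamma$. Moreover, $G$ is a sum of concave, $1$-Lipschitz functions of the entries that vanish at zero, so it is subadditive on nonnegative matrices. Let $Y$ be a term of a global minimizer, and let $Y'=WH-Y$. For every rank-one $Z\ge0$, optimality gives
\begin{equation}\label{eq:swap}
\Gamma(Y)\ge G(Y)\ge G(WH)-G(Y')\ge G(Y'+Z)-G(Y').
\end{equation}

\noindent\textbf{A lower bound on $\Gamma(Y)$.}
Taking $Z=0$ gives $\Gamma(Y)\ge0$. In Lemma~\ref{lem:loc}, we have $\sum_kc_k\le\sum_kx_k\le\sqrt\mu$, so~\eqref{eq:loc} forces $\mu=O(1)$. This holds for every term, hence $\|Y'\|_1=O(\eps R)$. The sets $\cC_k$ are disjoint and $R\ge1/\eps$, so there are $q$ parts such that $Y'$ has mass $o(1)$ on their sets $\cC_k$. Let $Z=\sum_{k,l}u_kv_l^\top$, where $k$ and $l$ range over these parts.

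We add the summands of $Z$ to $Y'$ one by one, starting with those that have $k=l$. By~\eqref{eq:dirty} and~\eqref{eq:ek}, each $u_kv_k^\top$ increases $G$ by at least
\[
(1-\theta)a-\theta(1-a)-o(1)=a-\theta-o(1).
\]
For $k\ne l$, the support of $X$ lies in $\cD_l\cup B_l$ and $u_k(S_l)\le\eps$. Thus $u_kv_l^\top$ has mass at most $3\eps$ on this support, and it decreases $G$ by at most $\theta+3\eps$. By~\eqref{eq:swap},
\[
\Gamma(Y)\ge aq-\theta q^2-o(1).
\]

\noindent\textbf{The structure of $Y$.}
Let $z_k=\sqrt{c_k}\in[0,1]$ and $\tau=\sum_kz_k\le\sqrt\mu$. Then $\sum_kz_k^2\le\lfloor\tau\rfloor+(\tau-\lfloor\tau\rfloor)^2$, and~\eqref{eq:loc} gives
\[
aq-\theta q^2-o(1)\le a\sum_kz_k^2-\theta\mu\le F(\tau):=a\big(\lfloor\tau\rfloor+(\tau-\lfloor\tau\rfloor)^2\big)-\theta\tau^2 .
\]
The function $F$ is continuous and tends to $-\infty$. If $\theta<a$, it is strictly convex between consecutive integers. If $\theta>a$, it is at most $(a-\theta)\tau^2$. In both cases, $q$ is its unique maximizer. Therefore $\tau=q+o(1)$, $\mu=q^2+o(1)$ and $\sum_kz_k(1-z_k)=o(1)$. This proves the case $q=0$.

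For $q\ge1$, it follows that $Q=\{k:z_k>1/2\}$ has $q$ elements, and that $c_k=1-o(1)$ for $k\in Q$. Write $Y=\mu wh^\top$ with probability vectors $w$ and $h$. For $k\in Q$, the geometric mean of $w(S_k')$ and $h(T_k')$ is at least $1/q-o(1)$, while their arithmetic means sum to at most one. Hence both equal $1/q+o(1)$, and
\[
\|Y^{(k)}-Z_k\|_1=x_k^2+1-2c_k=o(1).
\]
Taking row and column sums, $qw$ and $qh$ are within $o(1)$ in L1 norm of $\sum_{k\in Q}u_k$ and $\sum_{k\in Q}v_k$, respectively.
\end{proof}

The terms thus collapse for $\theta>a$, and each merges $q\ge2$ parts for $a/(2q+1)<\theta<a/(2q-1)$. Exact recovery takes place in between, that is, for
\[
\frac{a}{3-a}<\lambda<\frac{a}{1-a}.
\]
The margin $\min\{a-\theta,3\theta-a\}$ is largest at $\lambda=a/(2-a)$, which gives L1-NMF when there are no false zeros. For $\lambda=1$, the collapse occurs at $a=1/2$, the threshold found in~\cite{SDVG} for the scalar model.

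This agrees qualitatively with the topic modeling experiment of~\cite{SDVG}. For $\lambda=0.01$, $0.04$, $0.08$ and $0.1$, the reported topics have on average $1780$, $417$, $170$ and $123$ words. The products of these numbers with $\theta$ all lie between $11$ and $18$.

\section{Computing a global minimizer with sCD}\label{sec:alg}

In rank one, an sCD update replaces $h$ by a minimizer of $\ell(wh^\top)$ for fixed $w$, or conversely. It amounts to one weighted median per entry, and costs $O((\nnz(X)+m+n)\log(mn))$ operations. The objective can be evaluated in $O(\nnz(X)+m+n)$ operations~\cite{SDVG}. Algorithm~\ref{alg} uses these two routines and an integer parameter $g\ge0$.

\begin{algorithm}[ht]
\caption{\quad\texttt{[W,H] = seeded\_sCD(X,r,$\lambda$,g)}}\label{alg}
\begin{algorithmic}[1]
\For{each tuple of columns $(j,j',j_1,\dots,j_g)$}
\State $w(i)\gets\sqrt{X_{ij}X_{ij'}}$ if $X_{ij_1},\dots,X_{ij_g}$ are all positive, and $w(i)\gets0$ otherwise
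\State update $h$, then $w$, then $h$ by rank-one sCD, and store $(w,h)$
\EndFor
\For{$l=1,\dots,r$}
\State choose a stored pair $(w,h)$ that minimizes $\ell(wh^\top)$ for the current $X$
\State $W(:,l)\gets w$, \quad $H(l,:)\gets h^\top$, \quad $X\gets(X-wh^\top)_+$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:main}, let the parts have multiplicity $D$ and overlap $\kappa$. Assume that
\[
\kappa D\le\eps,\qquad(2\eps)^g\kappa D^2\le\eps,\qquad\eps\le\xi^{g+4}/2500 .
\]
Then Algorithm~\ref{alg} returns a global minimizer of~\eqref{eq:prob}. It uses
\[
O\big(n^{g+2}(r+g+\log(mn))(\nnz(X)+m+n)\big)
\]
arithmetic operations, comparisons and square roots.
\end{theorem}

Under the overlap condition of Corollary~\ref{cor:det}, the first two inequalities hold with $g=0$. For random supports with $CK\omega^{1/3}\le\eps\le n^{-\delta}$, where $\delta>0$ is fixed and $n$ is large, they hold with $g=\lceil1/\delta\rceil+1$. The proof rests on the following description of one update.

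\begin{lemma}\label{lem:step}
Let $w\ge0$ coincide with $u_k$ on a set $\cG\subseteq S_k$. Let $P=u_k(\cG)$ and $E=\|w\|_1-P$, and assume that $\theta P>4\eps+E$. Then every minimizer $h\ge0$ of $\ell(wh^\top)$ satisfies $h\le\sigma_kv_k$. Equality holds at each $j$ such that
\[
b_j:=\sum_{i\in\cG}\Omega_{ij}u_k(i)>\theta P+E .
\]
\end{lemma}
\begin{proof}
Consider the objective as a function of $z=h(j)$, and let $z^*=\sigma_kv_k(j)$. Row $i$ contributes a slope in $[-w(i),w(i)]$. For $z>z^*$, each $i\in\cG$ with $(i,j)\notin\cD_k$ contributes at least $\theta w(i)$. By~\eqref{eq:dirty}, the total slope is at least $\theta(P-2\eps)-2\eps-E>0$. For $0<z<z^*$, each $i\in\cG$ contributes $-w(i)$ if $\Omega_{ij}=1$, and $\lambda w(i)$ otherwise. The total slope is then at most $-(1+\lambda)(b_j-\theta P)+E$, which is negative if $b_j>\theta P+E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
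We first show that every part with $\gamma_k\ge\gamma_r$ is stored. Fix such a part. Write $u=u_k$ and $v=v_k$, and note that $\sigma_k\ge\xi$.

\medskip
\noindent\textbf{A good starting point exists.}
Draw $j,j',j_1,\dots,j_g$ independently from $v$. Rescaling the starting vector does not affect the products $wh^\top$ that follow, so we divide it by $\sigma_k\sqrt{v(j)v(j')}$. Let $\cG$ be the set of rows with $w(i)>0$ and $(i,j),(i,j')\in\cC_k$. Then $w=u$ on $\cG$. With $P$ and $E$ as in Lemma~\ref{lem:step}, (A2) and~\eqref{eq:dirty} give
\[
\E P\ge(a-3\eps)^{g+2}\ge\xi^{g+2}.
\]
Write $\sqrt{X/\sigma_k}\,\sqrt v=f+f'$, where $f$ collects the entries in $\cC_k$ and $f'$ those in $\cD_k$. The vector $f$ is supported on $S_k$, and $\|f\|\le1$. Outside the rows of $S_k$, every nonzero entry of $X$ is dirty. Hence
\[
\E E\le\sum_{i\in S_k}\big(2f_if_i'+f_i'^2\big)+(2\eps)^g\sum_{i\notin S_k}f_i'^2 .
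\]
By subadditivity of the square root and~\eqref{eq:dirty},
\[
f'\le2\eps\sqrt u+\xi^{-1/2}\big(\varphi+\sqrt N\sqrt v\big),\qquad
\varphi=\sum_{l\ne k}z_l\sqrt{u_l},\quad z_l=\langle\sqrt{v_l},\sqrt v\rangle .
\]
We have $\sum_{l\ne k}z_l^2\le\kappa\sum_lv(T_l)\le\kappa D$ and $\varphi_i^2\le D\sum_{l\ne k}z_l^2u_l(i)$. So the squared norm of $\varphi$ is at most $\kappa D^2$, and that of its restriction to $S_k$ is at most $\kappa^2D^2\le\eps^2$. By (A3), the restriction of $f'$ to $S_k$ has norm at most $4\eps/\sqrt\xi\le1$. Therefore
\[
\E E\le\frac{12\eps}{\sqrt\xi}+\frac{2(2\eps)^g(\kappa D^2+\eps^2)}{\xi}\le\frac{16\eps}{\xi}.
\]
It follows that $\E[P-4E/\xi]\ge\xi^{g+2}/2$. Some tuple thus has $P\ge\xi^{g+2}/2$ and $E\le\xi P/4$.

\medskip
\noindent\textbf{Three updates give the part.}
For this tuple, $\theta P-E\ge3\xi P/4>4\eps$, so Lemma~\ref{lem:step} applies. The spectral condition in (A2) gives $\sum_jv(j)(b_j-aP)^2\le\eps^2P$. Hence the columns with $b_j<(a-\xi/2)P$ have $v$-weight at most $4\eps^2/(\xi^2P)\le\eps$. All other columns have $b_j>\theta P+E$. After the first update, $h/\sigma_k\le v$, with equality outside a set of $v$-weight at most $\eps$.

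We now apply the lemma with rows and columns exchanged. Here $P\ge1-\eps$, $E\le\eps$, and $b_i\ge a-2\eps>\theta+\eps$ for every $i\in S_k$. The second update therefore gives $w=u$. In the same way, the third gives $h=\sigma_kv$.

\medskip
\noindent\textbf{The selection is correct.}
By Theorem~\ref{thm:main} in rank one, the first selected term is a part with the largest score. Subtracting it leaves the matrix~\eqref{eq:model} with this part removed. Assumptions (A1)--(A3) still hold, and the other scores are unchanged. By induction, the algorithm selects $r$ distinct parts with the largest scores. The operation count follows from the costs of the two routines.
\end{proof}

\section{Conclusion}

We showed that, on sparse data made of separated parts, wL1-NMF behaves like the truncated SVD: its global minimizers are obtained by keeping the leading parts, whatever the factorization rank. The weight $\lambda$ sets the number of parts in each term. That number is one exactly when $a/3<\theta<a$, and sCD updates then reach a global minimizer from suitable starting points.

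Several limitations remain. Our constants are not optimized and are too small to certify a real data set. The admissible overlap depends polynomially on the ratio between the $r$th and the largest mass, and we do not know whether some dependence is necessary. Exact recovery covers outliers that increase an entry or set it to zero, while other perturbations are only covered by the stability bound. Finally, Algorithm~\ref{alg} uses at least $n^2$ starting points. It would be useful to reach a global minimizer in time nearly linear in $\nnz(X)$.

\end{document}
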